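# The Computational Price of Filtering Noisy Images of Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can a feasible filter come to the best one on a noisy image of curves? We study this question for August's curve indicator random field (CIRF), the ink left by a Poisson family of stationary Markov curves, observed in Gaussian white noise. The answer depends on the ratio of the probability $r$ that a curve returns to a site to the contour density $\eta$. For every doubly stochastic curve model we give a randomized polynomial-time filter. Its excess over the minimum mean squared error, averaged over noise levels, is at most a fraction $r/(\eta(1-r))$ of the variance of the field. Conversely, let $\eta$ be small, the noise large, and $C\eta^2\le r\le\eta$ for an absolute constant $C$. We construct models, depending on these parameters, in which the excess is at least of order $r/(\eta\ln(1/\eta))$ times the variance. This holds unconditionally for Volterra filters whose order is up to a small constant times the number of sites. It holds for all polynomial-time filters if noisy 3-XOR is hard. Thus large noise, low density and approximate self-avoidance do not together make optimal filtering easy.

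## 1 Introduction

What makes a picture of curves easy to clean? August [4] cast contour enhancement as the computation of the posterior mean of a random field. He derived linear, quadratic and cubic Volterra filters from three simplifications: the noise is large, the contour density $\eta$ is small, and a curve has only a small probability $r$ of coming back to a site. He proposed that the last property gives the Gestalt principle of good continuation a computational basis. His filters are the first terms of an expansion at infinite noise, and leave open whether any feasible filter approaches the optimum at a given noise level.

We determine the worst-case loss of feasible filters up to a logarithmic factor, in the range $C\eta^2\le r\le\eta\ll1$, at large noise, and under a standard hardness assumption. Call the excess of a filter's mean squared error over the minimum, divided by the variance of the field, its *relative excess*. For the stationary models of §2 we prove the following.

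- There is always a randomized polynomial-time filter whose relative excess, averaged over noise levels, is at most $r/(\eta(1-r))$ (Result 1). It is optimal at each noise level if the process cannot return.
- In the range above there are models in which every Volterra filter of order up to a small constant times the image size has relative excess at least $c\,r/(\eta\ln(1/\eta))$, where $c>0$ is absolute. The same holds for every polynomial-time filter if noisy 3-XOR is hard (Result 2).

Two of the three simplifications therefore work against each other: returns must be rare *compared with the curves themselves*. In terms of the loop mass $\Lambda$ of §2, our two bounds agree up to a constant factor. For sufficiently smooth curves in $(x,y,\theta)$ the upper bound is small (Corollary 1), which is a precise form of August's proposal. The hard models are not of that geometric kind. They use long-range jumps and depend on the noise level, so they do not conflict with an expansion for a fixed process.

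Both results come from one observation. Two lit dashes $X$ and $Y$, each of which may follow the other, can be a curve running from $X$ to $Y$ or a curve running from $Y$ to $X$. If the prior also allows the closed contour through both, the posterior becomes a sum over matchings. If it does not, the choice of direction couples four distant parts of the image, and such couplings can carry an error-correcting code.

Three lines of earlier work are close to ours. The first finds noise thresholds for a single hidden curve [3, 15, 22]. These are statistical limits, whereas ours is computational and involves many curves.

The second uses matchings for data association in tracking [8, 17]. Our filter rests on the permanent algorithm of Jerrum, Sinclair and Vigoda [12], recently generalized by Chen and Liu [7]. It also uses the loop ensembles of Symanzik, Lawler–Werner and Le Jan, whose moments are known to be permanents (see [13, 14]), and Verdú's formula for mismatched estimation [21].

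The third concerns lower bounds. Finding the most likely order of a set of states is NP-hard in the worst case [20], but this says nothing about images drawn from the prior. Schramm and Wein [18] developed lower bounds for polynomial estimators, which is what Volterra filters are. Our proof uses instead the hardness assumption of Alekhnovich [1] and the limited independence of sparse linear equations [11, 16]. Its new part is the encoding of such equations in *typical* images of independent, memoryless curves.

## 2 A Prior on Open and Closed Curves

Let $\mathcal I$ be a set of $n$ sites, and let $P$ be a doubly stochastic matrix on $\mathcal I$ with zero diagonal. A curve starts at a uniform site, jumps at rate one according to $P$, and ends after an independent exponential time of mean $\lambda\ge1$. An image contains a Poisson number of independent curves, with mean $\eta n/\lambda$. We call $(P,\lambda,\eta)$ a *model*.

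**Definition 1 ([4]).** *The CIRF $U=(U_i)$ assigns to each site the total time that the curves spend there.*

Put $q:=1+1/\lambda$ and $S:=P/q$. Each visit lasts an independent exponential time of rate $q$. The curve then moves from $i$ to $j$ with probability $S_{ij}$, or ends with probability $1-1/q$. Let $r_i$ be the probability that a curve started at $i$ visits $i$ again. The Green's operator $G=(qI-P)^{-1}$ has diagonal $g_{ii}=1/(q(1-r_i))$, and the first two cumulants of the CIRF [4] give
$$\mathbb EU_i=\eta,\qquad \mathcal V:=\sum_i\operatorname{Var}U_i=2\eta\sum_i g_{ii}.$$

We also need curves that are absent from the image.

**Definition 2 (cf. [14]).** *The closed curves are an independent Poisson family of sequences $(i_1,\dots,i_l)$ with intensity $l^{-1}S_{i_1i_2}\cdots S_{i_li_1}$. Each of their visits deposits an independent exponential amount of ink of rate $q$, giving a field $V$. Their expected number is the loop mass*
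$$\Lambda:=\sum_{l\ge1}l^{-1}\operatorname{tr}S^l=-\ln\det(I-S).$$

## 3 Measuring a Filter

### 3.1 The Excess Error

The measurement $M$ is $U$ plus Gaussian white noise of variance $1/\epsilon$, and $m$ denotes a realization of it. The minimum mean squared error (MMSE) filter is $\tilde u=\mathbb E[U\mid M]$. The *excess error* of a filter $f$ is
$$\Delta_\epsilon(f):=\mathbb E\|f(M)-U\|^2-\mathbb E\|\tilde u-U\|^2=\mathbb E\|f(M)-\tilde u\|^2 .$$
The last identity holds site by site. So if $\|\cdot\|_F$ is the norm restricted to a set $F$ of sites,
$$\Delta_\epsilon(f)\ge\mathbb E\|f(M)-U\|_F^2-\mathbb E\|\tilde u-U\|_F^2. \tag{1}$$

### 3.2 Feasible Filters

A *Volterra filter of order $k$* is a filter whose components are polynomials in $m$ of degree at most $k$. Its coefficients may depend on the model in any way. A *polynomial-time filter* is a randomized algorithm with input $(P,m)$ that, for fixed $\lambda,\eta,\epsilon$, runs in time polynomial in $n$ and $\|m\|_\infty$. Real numbers are handled to polynomially many bits.

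Our lower bound for the second class, and nothing else, uses the following form of Alekhnovich's assumption [1]. See also [2, 10], and [5] for a survey of its uses.

**Hypothesis 1 (Noisy 3-XOR).** *Fix $p_0\in(0,\frac12)$ and an integer $C$. Draw a uniform $\xi\in\mathbb F_2^N$ and $CN$ triples of independent uniform indices. Label each triple by the sum of its three bits, flipped independently with probability $p_0$. Then polynomial-size circuits have advantage $o(1)$ in distinguishing these data from triples with independent fair labels.*

## 4 Filtering with Closed Curves

Our filter deliberately uses the wrong prior. It assumes that the clean image is $W:=U+V$, and returns
$$\tilde w_i(m):=\frac{\mathbb E[W_i\Phi(W)]}{\mathbb E[\Phi(W)]},\qquad \Phi(u):=\prod_j e^{\epsilon m_ju_j-\epsilon u_j^2/2}. \tag{2}$$
We first show that (2) can be computed, and then bound the cost of the mismatch.

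Let $k_i$ count the visits to $i$ by open and closed curves. Take *marks* $a=1,\dots,J$, each with a site $i(a)$ and a number $x_a\ge0$. For $z\in(0,1]^n$ put $\Gamma:=(I-S\operatorname{diag}z)^{-1}$ and
$$p_a:=\tfrac\eta\lambda(z^{\top}\Gamma)_{i(a)},\qquad d_a:=(1-\tfrac1q)(\Gamma\mathbf 1)_{i(a)},$$
$$H_{ab}:=(\Gamma-I)_{i(a)i(b)}+\mathbb 1\{i(a)=i(b),\,a<b\}+x_a\mathbb 1\{a=b\}.$$

**Proposition 1.** *Let $\mathbf 1_j$ be the vector of $j$ ones. Then*
$$\mathbb E\Big[\prod_i z_i^{k_i}\prod_a(x_a+k_{i(a)})\Big]=Z_0\sum_{j=0}^J\frac1{(j!)^2}\operatorname{per}\begin{pmatrix}H&d\,\mathbf 1_j^\top\\ \mathbf 1_jp^\top&0\end{pmatrix}, \tag{3}$$
*where $Z_0=\exp\{\frac\eta\lambda[(1-\frac1q)z^\top\Gamma\mathbf 1-n]\}\det(I-S)\det\Gamma$.*

*Proof.* By the exponential formula for Poisson processes, $Z_0=\mathbb E\prod_i z_i^{k_i}$. Tilting by this product gives another Poisson family, in which each visit to $i$ carries an extra weight $z_i$. A moment of the $k_i$ is a sum over partitions of the marks. Each block contributes the intensity integral, over single curves, of the number of ways to assign each of its marks to a visit at the right site.

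On an open curve, order the marks of the block by time, breaking ties by index. Consecutive marks $a,b$ are either at least one step apart, or share a visit and have $a<b$. The order $a_1,\dots,a_l$ thus has weight $p_{a_1}H_{a_1a_2}\cdots H_{a_{l-1}a_l}d_{a_l}$.

On a closed curve, first rotate the visit of the least mark to time one. This cancels the reciprocal length in Definition 2, and the same argument gives a product around a cycle. The terms $x_a$ add to the weights of cycles of length one.

We obtain a sum over all covers of the marks by disjoint paths and cycles. As in [9], these are the partial matchings of marks to their successors. The $j$-th permanent counts each cover with $j$ paths $(j!)^2$ times. ∎

Apply the same counting to closed curves alone, and put $t:=((I-S)^{-1}-I)_{ii}=r_i/(1-r_i)$. Their number $k$ of visits to $i$ has mean $t$ and variance $t(t+1)$. Hence
$$\mathbb EV_i^2=q^{-2}\,\mathbb E\,k(k+1)=2q^{-2}t(t+1)=2r_ig_{ii}^2. \tag{4}$$

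To reach the Gaussian likelihood we use the classical fact that it is a limit of exponentials times polynomials with negative zeros.

**Proposition 2.** *For every model and every $m$, a randomized algorithm computes $\tilde w(m)$ with mean squared error at most $\delta$ over its coin tosses. Its running time is polynomial in $n,\lambda,\eta,\epsilon,\|m\|_\infty,1/\delta$ and the length of the input.*

*Proof.* For an integer $K$ with $\alpha:=\sqrt{K/\epsilon}\ge4\|m\|_\infty$, put
$$\Phi_K(u):=\prod_je^{-c_ju_j}(1+u_j/\alpha)^K,\qquad c_j:=\epsilon(\alpha-m_j)>0 .$$
Write $|u|=\sum_j u_j$. For $t\ge0$ we have $t^2/(2+2t)\le t-\ln(1+t)\le t^2/2$. It follows that, for $u\ge0$,
$$\Phi\le\Phi_K\le\Phi\, e^{\epsilon|u|^3/\alpha},\qquad \Phi_K\le e^{\epsilon\|m\|^2}.$$
For the last bound, the logarithm of the $j$-th factor is at most $\epsilon m_ju_j-\epsilon u_j^2/4$ when $u_j\le\alpha$, and at most zero otherwise.

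Since $\operatorname{tr}P^l\le n$, the exponential formula gives
$$\mathbb Ee^{|W|/(2\lambda)}\le e^{\eta n/\lambda}(1+2\lambda)^n,\qquad \mathbb E\Phi(W)\ge\mathbb P(W=0)\ge e^{-\eta n/\lambda}(1+\lambda)^{-n}.$$
So for any $\delta'\in(0,1)$ there is an explicit, polynomially bounded $B\ge1$ with
$$\mathbb E[(1+|W|)\Phi_K(W);\,|W|>B]\le\delta'\,\mathbb E\Phi(W).$$
Thus $0\le\tilde w_i\le B+1$. If also $\alpha\ge\epsilon B^4/\delta'$, replacing $\Phi$ by $\Phi_K$ changes (2) by $O(\delta')$. A polynomially large $K$ suffices.

Given the visit counts, the $W_j$ are independent gamma variables. When $k_j=k$, the $j$-th factor of $\Phi_K(W)$ has mean
$$h_j(k)=z_j^k\sum_{l=0}^K\binom Kl\frac{k(k+1)\cdots(k+l-1)}{y_j^{\,l}},\qquad z_j:=\frac q{q+c_j},\quad y_j:=\alpha(q+c_j).$$
The sum is the Charlier polynomial of degree $K$ and parameter $y_j$, evaluated at $-k$. It is orthogonal for the Poisson law of mean $y_j$, so its $K$ zeros $x_{jl}$ are real and positive [19]. Therefore
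$$h_j(k)=z_j^k\prod_l(1+k/x_{jl}).$$
The extra factor $W_i$ in the numerator of (2) replaces $h_i(k)$ by $(k/q)\,h_i(k+1)$.

Up to explicit constants, numerator and denominator now have the form (3), with at most $nK+1$ marks. The zeros and matrix entries can be computed to polynomially many digits. All the matrices are nonnegative, and the permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme [12]. Take $\delta'$, the relative errors and the failure probabilities polynomially small, and clip the output to $[0,B+1]^n$. ∎

We can now state our upper bound.

**Result 1 (Closed-Curve Filter).** *Consider any model with $\max_i r_i\le r<1$. The filter $\tilde w$, formed at the prevailing noise level, is computable as in Proposition 2. For every $\epsilon>0$ it satisfies*
$$\frac1\epsilon\int_0^\epsilon\Delta_\gamma(\tilde w)\,d\gamma\;\le\;\min\Big\{\frac{2\Lambda}\epsilon,\ \frac{r}{\eta(1-r)}\,\mathcal V\Big\}. \tag{5}$$
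*If $r=0$, it equals the MMSE filter at every noise level.*

*Proof.* Verdú's formula [21] concerns two priors with finite second moments. The excess error from filtering with the second when the first is true, integrated over inverse noise variances in $(0,\epsilon)$, is twice the relative entropy of the two measurement laws at $\epsilon$.

Here the priors are the laws of $U$ and $U+V$. By joint convexity, the relative entropy is at most $\frac\epsilon2\mathbb E\|V\|^2$. By (4) and $g_{ii}\le1/(1-r)$, we have $\mathbb E\|V\|^2\le r\mathcal V/(\eta(1-r))$.

Also $V=0$ with probability $e^{-\Lambda}$. The ratio of the two measurement densities is therefore at most $e^\Lambda$, and the relative entropy is at most $\Lambda$. If $r=0$, then $V=0$. ∎

Smoothness makes $r$ small. Consider a discrete direction process on sites $(x,y,\theta)$, with $(x,y)$ on a torus of side $s$ and equally spaced directions $\theta$. Each jump moves to one of the eight neighbors lying within angle $\pi/4$ of $\theta$, with a law depending only on $\theta$. It also adds to $\theta$ an independent increment $\omega$, of a fixed law with $\mathbb Ee^{t\omega}\le e^{\sigma_\kappa^2t^2/2}$ for all real $t$. The resulting $P$ is doubly stochastic.

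**Corollary 1.** *For this process, $\max_ir_i\le2e^{-\pi/(4\sigma_\kappa\sqrt\lambda)}+e^{-s/(2\lambda)}$. The left side of (5) is therefore $o(\mathcal V)$ whenever $\eta\le1$ and this bound is $o(\eta)$.*

*Proof.* While the total turning $\Theta$ stays in $(-\pi/4,\pi/4)$, each step advances along the initial direction. A return then takes at least $s$ steps, which has probability at most $q^{-s}\le e^{-s/(2\lambda)}$. Since $e^{1/(2\lambda)}\le q$, the two processes $e^{\pm\Theta/(\sigma_\kappa\sqrt\lambda)}$, set to zero when the curve ends, are supermartingales. The maximal inequality bounds the probability that $|\Theta|$ reaches $\pi/4$. ∎

## 5 Images That Resist Filtering

We now show that (5) is nearly the best possible. Fix parameters with
$$0<\epsilon\le\epsilon_0,\qquad 6\eta^2/\beta_0^2\le r\le\eta\le\eta_0,$$
and let the inverse noise variance be any $\gamma\in[\epsilon/2,\epsilon]$. The small absolute constants $\epsilon_0,\rho,\beta_0,\eta_0$ are chosen in that order, with $\eta_0\le\rho^2$. Constants in $O(\cdot)$ are numerical, while $C$ may depend on $\rho$ but on nothing else. A size parameter $N$ tends to infinity with everything else fixed, and all statements are for large $N$. Letters local to §4 are reused.

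### 5.1 The Equations

Let $D:=\lceil\rho^{-2}\rceil$. Take $N$ *variables* and $2DN$ *rows*, each row being a list of eight independent uniform variables. Summing along rows defines a matrix $A$ over $\mathbb F_2$. Its first $DN$ rows form $A_1$. The others are the *test rows* and form $A_2$. Let $d_j$ be the number of occurrences of variable $j$. Sums over $j\in t$ run over the entries of row $t$ with multiplicity, and $|\cdot|$ applied to a binary vector is its Hamming weight.

**Proposition 3.** *There is $\kappa\in(0,\frac1{100})$, depending only on $D$, such that with probability $1-o(1)$:*

1. *any $g$ rows, $1\le g\le\kappa N$, contain more than $6g$ distinct variables;*
2. *$|A_2\sigma|\le2|A_1\sigma|+3N$ for all $\sigma\in\mathbb F_2^N$;*
3. *$\sum_jd_j^4\le CN$.*

*Proof.* If (1) fails, then in some $g$ rows at least $2g$ entries repeat an earlier entry. This has probability at most $\binom{2DN}g2^{8g}(8g/N)^{2g}\le(Cg/N)^g$. These bounds sum to $o(1)$ if $C\kappa\le\frac12$.

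For (2), let $\pi$ be the probability that a row has odd sum on $\sigma$. Then
$$\mathbb E\,(3/2)^{|A_2\sigma|}(1/2)^{|A_1\sigma|}=(1-\pi^2/4)^{DN}\le1.$$
Apply Markov's inequality at level $e^N$, and sum over the $2^N$ vectors $\sigma$.

For (3), the $d_j^4$ have bounded means and variances and are negatively correlated, so Chebyshev's inequality applies. ∎

We call such an $A$ *good*.

### 5.2 The Process

Set
$$T:=\lceil128\,\epsilon^{-1}\ln(1/\eta)\rceil,\qquad \tau:=\lfloor\epsilon_0/\epsilon\rfloor,\qquad\lambda:=T/\eta,$$
$$\beta:=1/\lceil5\eta/(\beta_0r)\rceil,\qquad L:=\lfloor\beta_0\beta/\eta\rfloor,$$
$$\delta:=\kappa/(200D),\qquad B:=\lceil1/\delta\rceil,\qquad h_*:=\lceil(B+4)/\delta\rceil .$$
Our assumptions give $L\ge1$ and
$$\frac{\beta_0r}{6\eta}\le\beta\le\frac{\beta_0r}{5\eta}\le\beta_0,\qquad \tfrac12\beta_0\beta\le\eta L\le\beta_0\beta. \tag{6}$$

The sites are grouped into *dashes*. A dash is a directed path, which the process enters at the first site and follows to the last. It is *bright* if it has $T$ sites and *faint* if it has $\tau$ sites. Dashes are bright unless stated otherwise, and they form three kinds of structure.

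*Chains.* A chain has a list of rows $(t_1,\dots,t_d)$ and a *height* $h$. Each variable $j$ has a chain of height 2 listing the rows of its $d_j$ occurrences. Each row $t$ has a chain $(t,t)$ of height $h_*$, called its *mask*. For each chain put
$$K:=\lceil4dh/\delta\rceil^2,\qquad w:=KL\lceil1/(\eta L)\rceil/\beta,\qquad\text{so that}\quad K\le\eta\beta w\le2K .$$
For $l=1,\dots,d$ the chain has a *switch* attached to row $t_l$. The switch consists of two sets $X_l,Y_l$ of $w$ dashes each. It is divided into *cells*, each with $L$ dashes from either set. For $1\le l<d$ the chain also has a set $Z_l$ of $2(1-\beta)w$ dashes.

*Forks.* Each test row has $\lceil\rho/\eta\rceil$ forks. A fork consists of two bright dashes and two faint ones, numbered 0 and 1.

*Classes.* Each row $t$ has a set $\mathcal C_t$ of dashes. It has $(1-\beta)w$ of them for each switch attached to $t$, one for each fork of $t$, and $\lceil\rho^2/\eta\rceil$ more.

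At the end of a dash the process jumps as follows. All choices within a set are uniform.

| From | To |
|---|---|
| $Z_l$ | $Y_l\cup X_{l+1}$ |
| $X_l$ | with probability $\beta$, the $Y_l$ side of its cell (a *crossing*); otherwise the hub |
| $Y_l$ | with probability $\beta$, the $X_l$ side of its cell (a *crossing*); otherwise $\mathcal C_{t_l}$ |
| a bright dash of a fork | a faint dash of that fork |
| faint dash 0, or $\mathcal C_t$ | the hub |
| faint dash 1 of a fork of row $t$ | $\mathcal C_t$ |

The *hub* is not a site. Define the *deficit* of a dash as one minus the total probability of the listed jumps into it. The deficits lie in $[0,1]$. Their sum $\Omega\ge DN$ equals the total probability of jumps to the hub. The hub forwards each jump instantly, choosing a dash in proportion to its deficit.

This defines a doubly stochastic $P$ with zero diagonal. The hub feeds the sets $Z_l$, the end sets $X_1$ and $Y_d$, the bright dashes of forks, and the classes. Each class has total deficit $\lceil\rho^2/\eta\rceil$. We write $Z_0=Z_d=\text{hub}$.

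Let $F$ be the set of faint sites. Then
$$\eta|F|=2\tau\eta\lceil\rho/\eta\rceil DN\ge2\tau N/\rho. \tag{7}$$

**Proposition 4.** *For good $A$ we have $n\le CTN/(\eta\beta)$, $\max_ir_i\le r$ and $\Lambda\le CN/\beta_0$.*

*Proof.* By Proposition 3(3) there are at most $CN/(\eta\beta)$ dashes, which bounds $n$.

On leaving the hub, a curve is at any given site with probability at most $1/\Omega$. A doubly stochastic matrix preserves this bound, so
$$\mathbb E[\text{visits to a given site after a hub passage}]\le(\lambda+1)/\Omega=o(1). \tag{8}$$
A return that avoids the hub takes place within a cell. By (6), its probability is at most $\sum_{k\ge1}\beta^{2k}/L\le2\beta^2/L\le4r/5$.

There are at most $CN/(\beta_0\beta^2)$ cells, and each contributes $-\ln(1-\beta^2q^{-2T})\le2\beta^2$ to $\Lambda$. The hub is a rank-one term in $P$. It multiplies $\det(I-S)$ by the probability that a curve leaving the hub ends before passing through it again. This probability is at least $1/(\lambda+1)$, so the hub adds at most $\ln(\lambda+1)$ to $\Lambda$. ∎

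Cut every curve at its hub passages. A piece between two passages is a *trip*, and any other piece is a *fragment*. The mean number of hub passages is $\eta\Omega$. So the mean number of trips along a route with $k$ sites is
$$\eta\,\Omega\cdot(\text{probability of the route})\cdot q^{-k}, \tag{9}$$
and $q^{-k}\ge1-4\eta$ for routes with at most four dashes.

A *noise trip* consists of a single dash of a class. A *pair* is a trip with exactly one crossing. At switch $l$ there are two kinds of pair:
$$\text{forward: } Z_{l-1}\to X_l\to Y_l\to\mathcal C_{t_l},\qquad\qquad \text{backward: } Z_l\to Y_l\to X_l\to\text{hub}.$$
Inside the switch they leave the same ink.

### 5.3 What the MMSE Filter Sees

**Proposition 5.** *For good $A$, $\mathbb E\|\tilde u-U\|_F^2\le1.1\,\eta|F|$.*

*Proof.* It suffices to exhibit one estimator with this error. Call a bright dash *lit* if the measurements on it sum to at least $T/2$.

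*Step 1: Faults are rare.* We distinguish four kinds of fault.

(i) A fragment meets a dash. The Green's matrix of the process on dashes, stopped at the hub, has row and column sums at most $2+1/(1-\beta)\le4$. On average at most $T\eta/\lambda=\eta^2$ curves start in a dash, so at most $4\eta^2$ initial fragments meet a given dash. On average at most $2\eta$ pieces meet it, and each then ends before the hub with probability at most $4T/\lambda=4\eta$. The mean is $O(\eta^2)$ per dash.

(ii) Two pieces meet the same bright dash or the same cell. Let $\mathcal D$ be a set of dashes whose size is bounded independently of $N$. Then
$$\mathbb E[\text{ordered couples of distinct pieces meeting }\mathcal D]\le(2\eta|\mathcal D|)^2+o(1)\le5\eta^2|\mathcal D|^2. \tag{10}$$
The first term bounds the couples from different curves, by the Poisson property. The second bounds those from one curve, by (8). The mean is $O(\eta^2L)$ per dash.

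(iii) A trip crosses twice. The mean is $O(\eta\beta^2)$ per dash.

(iv) An unvisited bright dash is lit, or a fully traversed one is not. This requires the summed noise to reach $T/4$ in size, or a sum of $T$ holding times to fall below $3T/4$. The probability is $O(e^{-\epsilon T/64})=O(\eta^2)$.

By (6), the mean number of faults is $O(\beta_0\eta\beta)$ per dash. Call row $t$ *faulty* if there is a fault in its class, its forks, its mask, or the chain of one of its variables. These structures have at most $C(1+\sum_{j\in t}d_j^3)/(\eta\beta)$ dashes. By Proposition 3(3), the mean number of faulty rows is at most $C\beta_0N$. We choose $\beta_0$ so that this is at most $N$.

*Step 2: Reading a row that is not faulty.* In a given chain, let $z_l$ and $\bar z_l$ count the forward and backward pairs at switch $l$. Cells with one lit dash identify the trips without a crossing. Cells with two lit dashes give $z_l+\bar z_l$. After the trips without a crossing are subtracted, the lit dashes of $Z_l$ give $z_{l+1}+\bar z_l$. Hence all the differences $z_l-z_1$ can be read.

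Let $v_j$ be the value of $z_1$ in the chain of variable $j$ (zero if $d_j=0$), and let $v'_t$ be its value in the mask of $t$. Let $e_t$ count the noise trips in $\mathcal C_t$, and let $x_t$ count the trips through faint dashes numbered 1 in row $t$. Subtracting known terms from the number of lit dashes of $\mathcal C_t$ leaves
$$\sum_{j\in t}v_j+2v_t'+e_t+x_t .$$
With $\sigma:=v\bmod2$, we have read the bit $\hat y_t=(A\sigma)_t+e_t+x_t \bmod 2$. On faulty rows the same procedure returns an arbitrary bit.

*Step 3: Decoding.* By (9), $\mathbb Ee_t\le2\rho^2$. So on average $O(N)$ rows are faulty or have $e_t\ne0$. Choose $\hat\sigma$ so that $A_1\hat\sigma$ is nearest to the first half of $\hat y$, where there are no forks. Then $\mathbb E|A_1(\hat\sigma-\sigma)|=O(N)$, and Proposition 3(2) gives $\mathbb E|A_2(\hat\sigma-\sigma)|=O(N)$.

Call a test row *wrong* if it is faulty, or $e_t\neq0$, or $(A\hat\sigma)_t\ne(A\sigma)_t$. The mean number of wrong rows is $O(N)$.

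*Step 4: Estimating.* Let $J_i$ count the visits to $i\in F$. Suppose that exactly one bright dash in the forks of row $t$ is lit. Then put $\hat J=1$ on the faint dash of that fork numbered $\hat y_t+(A\hat\sigma)_t \bmod 2$. Put $\hat J=0$ on all other faint sites.

Let $p_t$ count the pieces meeting the forks of $t$. The contribution of row $t$ to $\|J-\hat J\|_F^2$ is always at most $\tau(p_t^2+1)$. It is zero if the row is not wrong and $p_t\le1$. It is therefore at most
$$2\tau\,\mathbb 1\{t\text{ is wrong}\}+3\tau p_t(p_t-1).$$
By (10), $\mathbb Ep_t(p_t-1)=O(\rho^2)$. With (7), this gives $\mathbb E\|J-\hat J\|_F^2=O(\tau N)=O(\rho)\,\eta|F|$.

The holding times contribute $\mathbb E\|U-J/q\|_F^2=\sum_{i\in F}\mathbb EJ_i/q^2\le\eta|F|$. By the triangle inequality, $\hat J/q$ has error at most $(1+O(\sqrt\rho))\,\eta|F|$. ∎

### 5.4 What the Image Hides

Next we show that, on most rows, the image reveals nothing about the variables beyond noisy equations. This takes four steps.

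*Main trips.* A curve that reaches the hub makes a geometric number of independent trips, and a geometric variable is a Poisson variable with an exponentially distributed mean. So there is a random factor $\Xi$ such that, given $\Xi$ and the fragments, the trips form a Poisson family with $\Xi$ times the intensity (9). The factor is a normalized sum of independent exponentials, one for each curve that reaches the hub. The number of these curves is Poisson with mean at least $\eta\Omega/(\lambda+1)$, so $\Xi\to1$ in probability.

On the event $\Xi\ge1-\rho$ we may therefore generate the trips as two families. The *main* trips are Poisson with $1-\rho$ times the intensity (9), and are independent of $\Xi$, the fragments and the remaining trips. From now on $z_l,\bar z_l,e_t,x_t$ count main trips only, and $\nu_t$ counts the main trips through the forks of $t$.

*Sealing the chains.* In a chain, the vector $\mathbf z=(z_l,\bar z_l)_{l\le d}$ has independent Poisson entries. By (9), their means are at least $(1-\rho)(1-\beta)^2(1-4\eta)\eta\beta w\ge K/4$. Let $\pi$ be the law of $\mathbf z$, and put $\mathbf s:=(1,-1,\dots,1,-1)$.

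A Poisson law of mean $\mu$ is within $\mu^{-1/2}$ of its unit shift in total variation. So $\pi$ is within $4d/\sqrt K$ of its shift by $\mathbf s$. Consequently
$$\pi^\circ(\mathbf z):=\min_{0\le k<h}\pi(\mathbf z+k\mathbf s)$$
has mass at least $1-4dh/\sqrt K\ge1-\delta$. The average of the shifts of $\pi^\circ$ by $0,\mathbf s,\dots,(h-1)\mathbf s$ is at most $\pi$. We may thus write
$$\mathbf z=\mathbf z^\circ+\xi\,\mathbf s$$
with two cases. With probability exactly $1-\delta$ the chain is *sealed*: $\mathbf z^\circ$ has law proportional to $\pi^\circ$, and $\xi$ is independent of it and uniform on $\{0,\dots,h-1\}$. Otherwise the chain is *open* and $\xi=0$.

The counts $z_l+\bar z_l$ and $z_{l+1}+\bar z_l$ do not depend on $\xi$. Write $\xi_j$ for the bit in the chain of variable $j$, and $\xi'_t$ for the value in the mask of $t$. A variable has the status of its chain.

*Sealing the rows.* Let $b_t$ count the main pairs, noise trips and fork trips that enter $\mathcal C_t$. Put
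$$Q_t:=\sum_{j\in t}\xi_j+e_t+x_t,\qquad \zeta_t:=\xi'_t+\lfloor Q_t/2\rfloor .$$
Then
$$b_t=b_t^\circ+(Q_t\bmod 2)+2\zeta_t, \tag{11}$$
where $b_t^\circ$ is determined by the vectors $\mathbf z^\circ$. Call row $t$ *sealed* if its mask is sealed, $e_t\le B$, $\nu_t\le B$, and $B+4\le\zeta_t<h_*$. Otherwise call it *open*.

The first three conditions imply $\lfloor Q_t/2\rfloor\le B+4$. Given them, and whatever the terms of $Q_t$ are, the fourth condition has probability $1-(B+4)/h_*$ and leaves $\zeta_t$ uniform on its range. Hence the statuses of all variables and rows are independent, and their law does not depend on $A$. Since $e_t$ and $\nu_t$ have means at most one, each row is open with probability at most $4\delta$.

In a sealed row, $\zeta_t$ is independent of the terms of $Q_t$. The bit $e_t\bmod2$ equals one with a fixed probability $p\in[\rho^2/4,\frac12)$, because the unconditioned mean of $e_t$ lies in $[\rho^2/2,2\rho^2]$.

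*Exposure.* First *expose* the open variables and *discard* the open rows. Whenever a row is discarded, expose all its variables. Continue by discarding, one at a time, rows with fewer than six unexposed entries. The rows that remain are *kept*.

Put $g:=\lfloor\kappa N\rfloor$. Let $\mathcal E$ be the event that $\Xi\ge1-\rho$ and
$$\#\{\text{open variables}\}+8\,\#\{\text{open rows}\}\le g.$$
The left side has mean at most $\delta N(1+64D)<\kappa N/2$, so $\mathbb P(\mathcal E)=1-o(1)$.

Suppose that $A$ is good and $\mathcal E$ holds. Then fewer than $g$ rows are discarded. Otherwise the first $g$ discarded rows would contain at most $g+5g$ variables, contrary to Proposition 3(1). In particular, at most $6g\le N/10$ variables are exposed.

Let the *background* consist of the following:

- $\Xi$, the fragments, and the trips that are not main;
- the main trips other than pairs and noise trips, omitting the dash of $\mathcal C_t$ chosen by a fork trip;
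- all statuses, all vectors $\mathbf z^\circ$, and $\xi_j$ for exposed $j$;
- $b_t$ for discarded rows, and $\zeta_t$ for kept rows.

For a kept row, define
$$y_t:=\sum_{j\in t,\ j\text{ unexposed}}\xi_j+e_t\ \bmod 2. \tag{12}$$

**Proposition 6.** *Condition on $A$ and on a background in $\mathcal E$.*

1. *In (12), the $\xi_j$ are fair bits and the $e_t\bmod2$ are Bernoulli$(p)$, all independent.*
2. *The pair $(U,M)$ can be generated from $y$ and fresh randomness, with $y_t$ affecting only the sites of $\mathcal C_t$.*
3. *If $A$ is good, any collection of at most $\kappa N$ of the $y_t$ consists of independent fair bits.*

*Proof.* For (1), discarded rows involve only exposed variables. The status of a kept row and its $\zeta_t$ carry no information on the $\xi_j$ and $e_t$, except that $e_t\le B$.

For (2), the background and $y_t$ determine $b_t$ by (11). Place $b_t$ traversals independently and uniformly in $\mathcal C_t$, and likewise $z^\circ_{l+1}+\bar z^\circ_l$ traversals in $Z_l$. Place each of the $z^\circ_l+\bar z^\circ_l$ pairs of a switch on uniformly chosen opposite dashes of a uniform cell. This is the correct law for either direction of a pair. Then add the background pieces, the holding times and the noise.

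For (3), consider $k$ kept rows, with $1\le k\le\kappa N$. Fewer than $2k$ of their entries repeat an earlier entry, so fewer than $4k$ entries hold a variable that occurs more than once. Some row has at most three such entries. It has at least six unexposed entries, so one of its unexposed variables occurs exactly once in the $k$ rows. Every nonempty sum of at most $\kappa N$ of the $y_t$ is therefore a fair bit. ∎

The *scrambled image* is generated as in (2), but with $y$ replaced by independent fair bits. We write $\mathbb E'$ for expectation in that experiment.

If $R$ is a fair bit times an independent standard exponential, then $\operatorname{Var}R=3/4$. Fix a number $B_0\ge4$ with
$$\inf_{c\in\mathbb R}\mathbb E\min\{(R-c)^2,B_0\}\ge0.745 .$$
Such a number exists: the atom at zero handles $|c|\ge2$, and convergence as $B_0\to\infty$ is uniform for $|c|\le2$. For a filter $f$, put
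$$\psi:=\sum_{i\in F}\min\{(f_i(M)-U_i)^2,B_0\}.$$

**Proposition 7.** *For good $A$ and every filter, possibly randomized, $\mathbb E'[\psi;\mathcal E]\ge1.4\,\eta|F|$.*

*Proof.* Call a fork *lone* if $\mathcal E$ holds, its row is kept, and it is met by one main trip and no other piece.

By (9), the mean number of main fork trips is $(1-O(\rho))\,\eta|F|/\tau$. By (10), a fraction $O(\eta)$ of this mean comes from trips that share their fork with another piece. On $\mathcal E$, the mean number in discarded rows is at most $(\kappa N\sum_t\mathbb E\nu_t^2)^{1/2}=O(N/\sqrt\rho)$, by Cauchy–Schwarz. The complement of $\mathcal E$ contributes $o(N)$. By (7), the mean number of lone forks is at least $(1-O(\sqrt\rho))\,\eta|F|/\tau$.

Fix a lone fork, and condition on the whole background except the faint dash taken by its trip. By (9), each choice has probability $\frac12+O(\eta)$. In the scrambled image $Q_t\bmod2$ is a fair bit for either choice. So the measurements outside the fork's $2\tau$ faint sites are independent of the ink and noise on those sites.

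Compare the joint law of ink and measurements on these sites with the law in which the measurements are pure noise. The relative entropy is $\gamma/2$ times the mean squared norm of the ink, which is at most $\gamma\tau\le\epsilon_0$. By Pinsker's inequality the two laws are within $\sqrt{\epsilon_0}$ in total variation. Under the second law $f_i$ is independent of $U_i$, whose law is within $O(\eta)$ of that of $R$.

Each of the $2\tau$ sites thus contributes at least $0.745-B_0(\sqrt{\epsilon_0}+O(\eta))\ge0.74$. The total is at least $1.48\,(1-O(\sqrt\rho))\,\eta|F|$. ∎

### 5.5 The Lower Bounds

The MMSE filter has error at most $1.1\,\eta|F|$ on the faint sites. A filter that cannot tell the true image from the scrambled one has error at least about $1.4\,\eta|F|$ there. This gives our main result.

**Result 2 (Limits of Volterra and Polynomial-Time Filters).** *There are absolute constants $c,C_*>0$ with the following property. Let $0<\epsilon\le c$, $0<\eta\le c$ and $C_*\eta^2\le r\le\eta$. Then there are a fixed $\lambda$ and, for each large $N$, a distribution $\mathcal P_N$ on models $(P,\lambda,\eta)$. Every model in its support has $n=\Theta(N)$ sites, with constants depending on $\epsilon,\eta,r$, and satisfies*
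$$\max_ir_i\le r,\qquad\Lambda\le C_*N,\qquad \frac{r}{\eta\ln(1/\eta)}\,\mathcal V\le C_*\frac N\epsilon . \tag{13}$$
*For each $\gamma\in[\epsilon/2,\epsilon]$ the following hold.*

*(a) In every such model, every Volterra filter $f$ of order at most $cN$ has $\Delta_\gamma(f)\ge cN/\epsilon$.*

*(b) Under Hypothesis 1, for every polynomial-time filter $f$ and all large $N$, the mean of $\Delta_\gamma(f)$ over $\mathcal P_N$ is at least $cN/\epsilon$.*

*Proof.* Let $\mathcal P_N$ be the law of the model of §5.2, given that $A$ is good. Then (13) follows from Proposition 4, (6) and $\mathcal V\le4\eta n$. By (7), $0.2\,\eta|F|\ge\tau N\ge\epsilon_0N/(2\epsilon)$. So it is enough to prove an excess of $0.2\,\eta|F|$.

(a) Let $f$ have order at most $\kappa N/2$. Each monomial in $\|f(M)-U\|_F^2$ involves at most $\kappa N$ measurements. By Proposition 6(2,3), its expectation given a background in $\mathcal E$ is the same for the true and scrambled images. Hence
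$$\mathbb E\|f-U\|_F^2\ \ge\ \mathbb E\big[\|f-U\|_F^2;\mathcal E\big]=\mathbb E'\big[\|f-U\|_F^2;\mathcal E\big]\ \ge\ 1.4\,\eta|F| .$$
Now apply Proposition 5 and (1).

(b) Suppose that the mean excess is below $0.2\,\eta|F|$ for infinitely many $N$. Draw $A$ without conditioning, run $f$, and accept with probability $\psi/(B_0|F|)$. We may ignore the events that $A$ is not good, that $\mathcal E$ fails, or that $\|M\|_\infty>n$, since each has probability $o(1)$.

By (1) and Proposition 5, this test accepts true images with probability at most $1.3\,\eta/B_0+o(1)$. By Proposition 7, it accepts scrambled images with probability at least $1.4\,\eta/B_0-o(1)$. It remains to generate the two experiments from the two cases of Hypothesis 1, with $p_0:=\rho^2/16$.

First draw $A$ and the statuses, and carry out the exposure. Let $N'$ be the number of unexposed variables; it is at least $N/2$ with probability $1-o(1)$. Erase the unexposed entries of the kept rows. Given what remains, the erased entries are independent and uniform on the unexposed variables, because changing them within that set does not alter the exposure. Each kept row has six, seven or eight blanks.

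Take $25DN'$ labeled triples on the unexposed variables, and set $4DN$ of them aside. Pair the others, as far as possible, so that partners have the same first index, as in [6]. At most $N'$ triples are left over. Adding partners gives at least $4DN$ labeled quadruples of independent uniform indices.

Since $6=3+3$, $7=3+4$ and $8=4+4$, each kept row can be filled with two unused tuples. Let $y_t$ be the sum of their labels. If the labels come from a secret, the noise bits in the $y_t$ are independent and have rates at most $4p_0\le p$. Further independent flips raise each rate to exactly $p$, and then $(A,y)$ has the law given by (12). If the labels are fair, so is $y$.

Finally, sample the rest of the background given the completed $A$ and the statuses. This does not involve the secret. The fragments and trips are simulated directly. The conditional laws for single chains and rows are sampled by rejection, with acceptance probabilities bounded below. The masses of the measures $\pi^\circ$, needed for open chains, are estimated by sampling to inverse-polynomial accuracy. All of this takes polynomial time and has total variation error $o(1)$. Proposition 6(2) then produces $(U,M)$, from which we compute $\psi$.

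By averaging, we can fix the outcome of the first stage, and hence $N'\geq N/2$, while keeping a constant advantage. The resulting circuits contradict Hypothesis 1. ∎

To compare with (5), integrate over $\gamma\in[\epsilon/2,\epsilon]$, using Fatou's lemma in case (b), and apply (13). For these filters the left side of (5), averaged over $\mathcal P_N$ in case (b), is at least an absolute constant times
$$\max\Big\{\frac\Lambda\epsilon,\ \frac r{\eta\ln(1/\eta)}\,\mathcal V\Big\}.$$
Under Hypothesis 1, then, no polynomial-time filter improves the first bound in (5) by more than a constant factor, or the second by more than a factor of order $\ln(1/\eta)$, in this range of parameters.

## 6 Conclusion

We have measured what is lost by insisting that a CIRF filter be feasible. Admitting closed contours to the prior turns the posterior mean into a ratio of sums of nonnegative permanents. The cost, averaged over noise levels, is governed by $r/\eta$. For small $\eta$, large noise and $C_*\eta^2\le r\le\eta$, some models force nearly this cost on Volterra filters of order proportional to the image size, and on all polynomial-time filters if noisy 3-XOR is hard. Good continuation helps once it makes returns rare relative to the contour density.

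Three questions remain open: whether the upper bound holds at each noise level separately, whether it can be attained in nearly linear time, and what happens when $r$ is much smaller than $\eta^2$.
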